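\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimax Regret Duality in Reinforcement Learning without Compactness or Continuity: Exact Gap and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the minimax regret of a finite-horizon reinforcement learning problem equals its worst-case minimum Bayesian regret. Bongole et al.\ proved equality for a compact parameter space on which every policy has continuous regret. We work without either assumption. If the effect of the actions on the dynamics can be quantized, the largest duality gap over all returns in $[0,1]$ is exactly an information-theoretic constant of the dynamics. This constant vanishes whenever the channel from the parameter to the observations has finite capacity. With $K\ge2$ actions, horizon $T$ and R\'enyi capacity $C$ of order $\alpha\in(1,2]$, priors with $m$ atoms come within $O((e^{C}T\log K/m)^{1-1/\alpha})$ of the minimax regret, and we give a matching lower bound. For arbitrary action spaces, we show that duality for all one-round subproblems implies duality for every horizon.
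\end{abstract}

\section{Introduction}

An agent that must perform well in every environment of a given class is judged by its minimax regret. Information-theoretic arguments more naturally control the minimum Bayesian regret (MBR), which is the least average regret under a known prior \cite{russo,gouv22}. A minimax theorem connects the two: it states that the minimax regret is the supremum of the MBR over priors.

Bongole et al.\ \cite[Theorem 1]{bongole}, following work on supervised learning \cite{hafez}, prove such a theorem for Markov decision processes (MDPs). They assume that the parameter space is a compact metric space and that the regret is bounded and, for every policy, continuous in the parameter. This excludes many nonparametric classes. It also leaves open how large the gap is when duality fails, and how complicated a nearly least favorable prior has to be.

Other minimax theorems for sequential problems have related restrictions. The classical results of Wald and Le Cam \cite{wald,lecam} rely on domination and on compactness of the decision rules. Buening et al.\ \cite{buening} treat finite sets of finite MDPs. Lattimore and Szepesv\'ari \cite{lattimore} allow any set of environments, but need finitely many actions and deterministic signals. Li and Zhou \cite{li} recently handled Polish state and action spaces, with a compact parameter space and bounded transition densities that are continuous in the parameter. In hypothesis testing, Larsson, Ramdas and Ruf \cite{larsson} remove all assumptions by admitting finitely additive measures. All measures in our paper are countably additive.

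For abstract games, the link between minimax theorems, weak compactness and Grothendieck's double-limit condition \cite{groth} is classical \cite{young,simons}. Hanneke, Livni and Moran \cite{hanneke} give a combinatorial version, in which ``guess the larger number'' is the only obstruction. Applied to an MDP, these criteria are conditions on the payoffs of all adaptive policies at once. We build on them, and reduce the question to the information gathered by one policy at a time, or to the one-step kernel.

Our quantitative results use soft covering \cite{wyner,han}. For memoryless channels, its exponent is expressed through R\'enyi informations of orders between one and two \cite{yagli}. Goldfeld, Cuff and Permuter \cite{goldfeld} use concentration to make it hold for exponentially many channel state sequences simultaneously. We use the same idea in a one-shot bound for an agent that chooses the channel adaptively. The usual sparsification of mixed strategies \cite{althofer,lipton} needs a number of atoms proportional to the logarithm of the number of policies, which is infinite for continuous observations.

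Our contributions are the following. (i) We determine the worst-case duality gap exactly, for any parameter set and any dynamics with quantizable controls. This gives a necessary and sufficient condition for duality to hold for all returns (Theorem~\ref{thm:gap}). (ii) For arbitrary action spaces, we give a criterion on the one-step kernel (Theorem~\ref{thm:stable}). Corollary~\ref{cor:glue} combines these criteria with the theorem of \cite{bongole}, which it contains as a special case. (iii) We find the optimal rate at which priors with $m$ atoms approach the minimax regret (Theorems~\ref{thm:rate} and~\ref{thm:sharp}). (iv) We derive regret bounds in which a capacity replaces the logarithm of the number of environments.

\section{Notation and Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$ and $x_i^j=(x_i,\dots,x_j)$. For probability measures with densities $p,q$, the total variation distance is $\TV(P,Q)=\int(p-q)_+$. We omit the dominating measure from such integrals. A prior is \emph{finite} if it is a finite mixture of point masses.

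A uniformly bounded family $\mathcal G$ of real functions on a set $\mathcal I$ is \emph{stable} if
\[
\lim_k\lim_n g_k(i_n)=\lim_n\lim_k g_k(i_n)
\]
for all sequences $g_k\in\mathcal G$ and $i_n\in\mathcal I$ for which both sides exist. The definition is symmetric in functions and points.

We use the following classical facts. Weak compactness always refers to the weak topology of a Banach space.
\begin{enumerate}
\item[(F1)] For a finite measure, every bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function \cite{komlos}.
\item[(F2)] A bounded subset of $\ell^\infty(\mathcal I)$ is relatively weakly compact if and only if it is stable \cite{groth}.
\item[(F3)] Every sequence in a relatively weakly compact set has a weakly convergent subsequence, and the norm-closed convex hull of such a set is weakly compact \cite[V.6.1, V.6.4]{ds}.
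\item[(F4)] If a set $\mathcal Q$ of probability measures is relatively weakly compact in the space of finite signed measures, then $\sup_{Q\in\mathcal Q}Q(E_j)\to0$ whenever $E_j\downarrow\emptyset$ \cite[IV.9.1]{ds}.
\end{enumerate}

\section{Model and Definitions}

The observation space $\mathcal X$ and the action space $\mathcal A$ are standard Borel. The parameter space $\mathcal O$ is any measurable space. In environment $\theta$, the agent first sees $X_0\sim q_0(\cdot\mid\theta)$. In round $t\in[T]$ it plays $A_t=\pi_t(X_0^{t-1})$ and sees
\[
X_t\sim q_t(\cdot\mid X_0^{t-1},A_1^t,\theta).
\]
The maps $\pi_t$ and the kernels $q_t$ are measurable. We call the kernels the \emph{dynamics}.

Before seeing anything, the agent also announces a number $a_0\in\mathbb N$, which does not affect the dynamics. The announcement matters only in Theorem~\ref{thm:gap}(ii). If $X_0$ is a known constant, it is just an extra coordinate of the first action. A \emph{policy} is a tuple $\pi=(a_0,\pi_1,\dots,\pi_T)$. We write $P^\pi_\theta$ for the law of $X_0^T$ on $\Omega=\mathcal X^{T+1}$, $p^\pi_\theta$ for its density, and $P^\pi_\mu$ for its mixture under a prior $\mu$.

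\begin{definition}[Utility and Regret]
A \emph{return} is a measurable function $u(a_0,x_0^T,a_1^T)\in[0,B]$. Substituting the actions of $\pi$ gives a function $u^\pi$ on $\Omega$. The utility is $U(\pi,\theta)=\int u^\pi dP^\pi_\theta$. The regret is $\RR(\pi,\theta)=U^*(\theta)-U(\pi,\theta)$, where the benchmark $U^*$ is bounded and measurable.
\end{definition}

The MDPs of \cite{bongole}, with states $S_t$, outcomes $Y_t$ and rewards in $[0,1]$, are the case $X_0=S_1$, $X_t=(Y_t,S_{t+1})$, $u=\sum_t r(Y_t,A_t)$ and $B=T$. The agent may be restricted to a nonempty set $\mathcal P$ of policies. Bandit feedback can be modeled by such a restriction, or by putting the reward in place of $Y_t$.

\begin{definition}[Minimax Regret and MBR]
The minimax regret is $\MM=\inf_\Pi\sup_\theta\E[\RR(\Pi,\theta)]$. Here $\Pi$ ranges over random elements of $\mathcal P$ whose actions are jointly measurable in the observations and an independent seed. The Bayesian regret is $\BR(\pi,\mu)=\int\RR(\pi,\theta)\,d\mu$, and the MBR is $\FF(\mu)=\inf_{\pi\in\mathcal P}\BR(\pi,\mu)$. Its suprema over priors with at most $m$ atoms, over finite priors and over all priors are $\FF^*_m$, $\FF^*_\infty$ and $\FF^*$.
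\end{definition}

Fubini's theorem gives $\FF^*_m\le\FF^*_\infty\le\FF^*\le\MM$. Our upper bounds on gaps hold for every $\mathcal P$ and every benchmark. In our lower bounds, $\mathcal P$ contains all policies and $U^*(\theta)=\sup_\pi U(\pi,\theta)$.

The next quantities depend on the dynamics alone.

\begin{definition}[Control Number]
For $\eta\ge0$, $K(\eta)$ is the least number of cells in a measurable partition of $\mathcal A$ such that moving the actions $a_1^t$ within their cells changes $q_t(\cdot\mid x_0^{t-1},a_1^t,\theta)$ by at most $\eta$ in total variation, for all $t$ and all arguments. The dynamics are \emph{quantizable} if $K(\eta)<\infty$ for every $\eta>0$.
\end{definition}

We always have $K(0)\le|\mathcal A|$. If the actions affect only the return, as in the three bandit models of \cite{bongole}, then $K(0)=1$ for any action space. Bounded action sets in $\mathbb R^k$ are quantizable if the kernels are uniformly Lipschitz in the actions in total variation. No regularity of the return is required.

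\begin{definition}[Identification Constant and Capacity]
Let
\[
\rho_n^\pi=\sup_{\theta_1,\dots,\theta_n}\frac1n\int\Big(\sum_{i=1}^n(p^\pi_{\theta_i})^2\Big)^{1/2},
\qquad \rho_n=\sup_\pi\rho^\pi_n,
\]
where the $\theta_i$ need not be distinct. The \emph{identification constant} is
\[
\kappa=\sup_\pi\inf_n\rho_n^\pi .
\]
For $\alpha>1$, the capacity of order $\alpha$ \cite{sibson} is
\[
C_\alpha=\sup_{\pi,\mu}\frac{\alpha}{\alpha-1}\log\int\Big(\sum_\theta\mu(\theta)(p^\pi_\theta)^\alpha\Big)^{1/\alpha},
\]
and $C_1=\sup_{\pi,\mu}I(\Theta;X_0^T)$. These suprema run over all policies and all finite priors.
\end{definition}

The integral defining $\rho_n^\pi$, divided by $n$, lies between $\sigma$ and $\sqrt\sigma$, where $\sigma=\frac1n\int\max_ip^\pi_{\theta_i}$ is the best probability of identifying one of $n$ equally likely environments. Thus $\kappa=0$ says that no policy identifies one of arbitrarily many environments with probability bounded away from zero.

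\begin{proposition}\label{prop:cap}
For $\alpha\in(1,2]$ we have $\rho_n\le(e^{C_\alpha}/n)^{1-1/\alpha}$. For $n\ge2$ we have $\rho_n\le n^{-1/4}+2C_1/\log n$. In particular, $C_1<\infty$ implies $\kappa=0$.
\end{proposition}

\begin{proof}
Write $p_i=p^\pi_{\theta_i}$ and use the uniform prior on the $\theta_i$. The first bound follows from $(\sum p_i^2)^{1/2}\le(\sum p_i^\alpha)^{1/\alpha}$. For the second, let $\bar p$ be the average of the $p_i$. Truncating at $\lambda\bar p$ gives
\[
\Big(\sum_ip_i^2\Big)^{1/2}\le\sqrt{\lambda n}\,\bar p+\sum_i(p_i-\lambda\bar p)_+ .
\]
For $\lambda>1$, convexity gives $(v-\lambda)_+\log\lambda\le v\log v-v+1$. Apply this with $v=p_i/\bar p$ and integrate to get $\rho_n\le\sqrt{\lambda/n}+C_1/\log\lambda$. Take $\lambda=\sqrt n$.
\end{proof}

\section{Minimax Theorems}

We begin with two observations. First, suppose that $K=K(0)<\infty$. For $j\in[K]^T$, let $P^j_\theta$ be the law of the observations under a fixed action sequence lying in the cells $j$. Let $\Omega^\pi_j$ be the set of $x\in\Omega$ along which $\pi$ plays in these cells. These sets partition $\Omega$, and writing out the product of the kernels shows that
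\begin{equation}\label{eq:paste}
P^\pi_\theta=\sum_j\one_{\Omega^\pi_j}P^j_\theta .
\end{equation}

Second, suppose that $K(\eta)<\infty$. Replace each action in the kernels by a representative of its cell, and keep $u$ and $U^*$ unchanged. The resulting \emph{quantized} dynamics have control number at most $K(\eta)$ at accuracy zero. Each $P^\pi_\theta$ moves by at most $T\eta$ in total variation. Marking the quantized quantities by primes, we get
\begin{equation}\label{eq:quant}
|\RR'-\RR|\le BT\eta,\qquad(\rho^\pi_n)'\le\rho^\pi_n+T\eta .
\end{equation}
The second bound uses $\|p'\|_2\le\|p\|_2+\sum_i(p_i'-p_i)_+$ for nonnegative vectors.

\subsection{The exact duality gap}

\begin{theorem}\label{thm:gap}
Let the dynamics be quantizable.
\begin{enumerate}
\item[(i)] For every return, $\MM\le\FF^*_\infty+B\kappa$.
\item[(ii)] For every $\varepsilon>0$, some return has $\FF^*=0$ and $\MM\ge B(\kappa-\varepsilon)$.
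\end{enumerate}
Hence the supremum of $\MM-\FF^*$ over all returns is $B\kappa$. Duality holds for all returns if and only if $\kappa=0$, and then finite priors suffice.
\end{theorem}

Call $g:\mathcal P\to\mathbb R$ \emph{enforceable} if, for every finite $F\subseteq\mathcal P$ and $\varepsilon>0$, some finite prior $\mu$ has $\BR(\pi,\mu)>g(\pi)-\varepsilon$ for all $\pi\in F$. Part (i) follows from the next two lemmas.

\begin{lemma}\label{lem:finite}
For any dynamics, the constant function $\MM$ is enforceable.
\end{lemma}

\begin{proof}
The vectors $(\RR(\pi,\theta))_{\pi\in F}$, $\theta\in\mathcal O$, form a bounded subset of $\mathbb R^F$. Choose a finite $\varepsilon/2$-net among them in the maximum norm. The matrix game between $F$ and this net has value at least $\MM-\varepsilon/2$. Von Neumann's theorem supplies the prior.
\end{proof}

\begin{lemma}\label{lem:core}
Let the dynamics be quantizable and let $g$ be enforceable. For every $\varepsilon>0$, some finite prior $\mu$ satisfies $\BR(\pi,\mu)\ge g(\pi)-B\kappa-\varepsilon$ for all $\pi\in\mathcal P$.
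\end{lemma}

\begin{proof}
By \eqref{eq:quant}, passing to the quantized dynamics and back costs at most $3BT\eta$. We may therefore assume that $K=K(0)<\infty$.

Suppose that the claim fails. Then every finite prior $\mu$ has a \emph{response} $\pi\in\mathcal P$ with
\begin{equation}\label{eq:response}
\BR(\pi,\mu)<g(\pi)-B\kappa-\varepsilon .
\end{equation}
Fix one response for each $\mu$. Choose finite priors $\mu_1,\mu_2,\dots$ such that $\BR(\pi,\mu_n)>g(\pi)-1/n$ whenever $\pi$ is the response to the uniform average of a nonempty subfamily of $\mu_1,\dots,\mu_{n-1}$. This is possible because there are finitely many such $\pi$ at each stage.

Only countably many environments occur in these priors, so one probability measure dominates all their laws $P^j_\theta$. Pass to a subsequence along which $\int U^*d\mu_n$ converges to some $b$. Then apply (F1) on $[K]^T\times\Omega$ to the densities of $P^j_{\mu_n}$. Let $\bar\mu_k$ be the Ces\`aro means of the resulting subsequence of priors. We have $b_k\coloneqq\int U^*d\bar\mu_k\to b$, and the density $f^j_k$ of $P^j_{\bar\mu_k}$ converges almost everywhere to an integrable $f^j\ge0$. By \eqref{eq:paste}, for every $\pi$ the density $f_k^\pi$ of $P^\pi_{\bar\mu_k}$ converges almost everywhere to $f^\pi=\sum_j\one_{\Omega^\pi_j}f^j$.

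We first show that the lost mass $s=1-\int f^\pi$ is at most $\kappa$. For any integrable $h\ge0$, dominated convergence gives
\begin{align*}
\lim_k\int\max(h,f^\pi_k)&=\int h+1-\int\min(h,f^\pi)\\
&\ge\int h+s .
\end{align*}
Given $n$ and $\delta>0$, we can thus choose $k_1,\dots,k_n$ one at a time so that $\int\max_if^\pi_{k_i}\ge n(s-\delta)$. The maximum is at most the Euclidean norm, which is convex. Drawing $\theta_i\sim\bar\mu_{k_i}$ and using Jensen's inequality therefore bounds the same integral by $n\rho^\pi_n$. Hence $s\le\inf_n\rho^\pi_n\le\kappa$.

Next, $\delta_k\coloneqq\sum_j\int(f^j-f^j_k)_+\to0$ by dominated convergence. For every $\pi$,
\[
\int(f^\pi_k-f^\pi)_+=1-\int f^\pi+\int(f^\pi-f^\pi_k)_+\le\kappa+\delta_k .
\]
Since $0\le u^\pi\le B$, it follows that
\begin{equation}\label{eq:lower}
\BR(\pi,\bar\mu_k)\ge b_k-\int u^\pi f^\pi-B(\kappa+\delta_k).
\end{equation}

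Finally, fix $k$ with $B\delta_k+|b_k-b|<\varepsilon$, and let $\pi$ be the response to $\bar\mu_k$. By construction, $\BR(\pi,\mu_n)>g(\pi)-1/n$ for all large $n$. Averaging and applying Fatou's lemma gives
\[
g(\pi)\le\liminf_l\BR(\pi,\bar\mu_l)\le b-\int u^\pi f^\pi .
\]
Together with \eqref{eq:lower}, this contradicts \eqref{eq:response}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For (i), take $g=\MM$ in Lemma~\ref{lem:core}.

For (ii), we embed the game of guessing the larger number. If $\kappa\le\varepsilon$, take $u=0$. Otherwise put $s=\kappa-\varepsilon>0$, fix $\bar\pi$ with $\inf_n\rho_n^{\bar\pi}>s$, and write $P_\theta=P^{\bar\pi}_\theta$. For a finite measure $Q$ on $\Omega$ and $\lambda>0$, truncating the densities at that of $\lambda Q$ gives
\[
\rho^{\bar\pi}_n\le\frac{\lambda Q(\Omega)}{\sqrt n}+\sup_{\theta,G}\big(P_\theta(G)-\lambda Q(G)\big).
\]
Letting $n\to\infty$, we find an environment $\theta$ and an event $G$ with $P_\theta(G)\ge s$ and $Q(G)\le1/\lambda$.

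Apply this successively with $Q=\sum_{i<n}P_{\theta_i}$ and $\lambda=2^n$ to obtain $\theta_n$ and $G_n$. By the Borel--Cantelli lemma, $G_\infty=\limsup_nG_n$ is null for every $P_{\theta_i}$. The events $E_n=\bigcup_{k\ge n}G_k\setminus G_\infty$ therefore satisfy
\begin{equation}\label{eq:escape}
E_n\downarrow\emptyset,\qquad P_{\theta_n}(E_n)\ge s .
\end{equation}

Let $u=B$ if $a_t=\bar\pi_t(x_0^{t-1})$ for all $t\in[T]$ and $x_0^T\notin E_{a_0}$. Let $u=0$ otherwise. On the event that a policy $\pi$ plays as $\bar\pi$ does, $P^\pi_\theta$ and $P_\theta$ agree. Hence $U(\pi,\theta)\le B(1-P_\theta(E_{a_0}))$, with equality if $\pi$ always plays as $\bar\pi$ does.

Letting $a_0\to\infty$ shows that $U^*=B$ and, by dominated convergence, that $\FF(\mu)=0$ for every prior. A randomized policy with announcement $A_0$ has regret at least $Bs\,\mathbb P(A_0\le n)$ at $\theta_n$. Letting $n\to\infty$ gives $\MM\ge Bs$.
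\end{proof}

If $\mathcal O$ is compact and the utilities are continuous in $\theta$ for all returns, Dini's theorem rules out \eqref{eq:escape}. Compactness and continuity are thus one way of ensuring $\kappa=0$. Part (ii) concerns the worst return, and a particular return may satisfy duality even when $\kappa>0$.

\subsection{Minimax theorem for arbitrary action spaces}

Without quantizability, small information is not enough. If $\mathcal A=\mathcal O=\mathbb N$, $T=1$ and $u=X_1=\one\{A_1\ge\theta\}$, then one bit is observed, yet $\FF^*=0$ and $\MM=1$. We now show that it suffices to exclude such behavior in a single round.

Write $z$ for the history and action on which a kernel depends. In an MDP, $z$ is a state--action pair. Call a kernel $q(\cdot\mid z,\theta)$ \emph{stable} if the functions
\[
\theta\mapsto\int f(x)\,q(dx\mid z,\theta)
\]
form a stable family as $z$ and the measurable function $f:\mathcal X\to[0,1]$ vary.

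\begin{theorem}\label{thm:stable}
\begin{enumerate}
\item[(i)] If $q_0,\dots,q_T$ are stable, then $\MM=\FF^*_\infty$ for every return. More generally, the conclusion of Lemma~\ref{lem:core} holds with $0$ in place of $\kappa$.
\item[(ii)] If a kernel $q$ is not stable, there are sequences $z_k,f_k$ and a countable set of environments for which the following one-round problem has $\MM>\FF^*$: action $k$ draws $X\sim q(\cdot\mid z_k,\theta)$ and earns $f_k(X)$.
\end{enumerate}
\end{theorem}

Averaging against a fixed measure is known to preserve stability, by (F2) and (F3); see also \cite{benyaacov}. We need the case where the measure depends on both the agent's choice and the environment. The argument uses the mechanism behind the Dunford--Pettis property of spaces of continuous functions.

\begin{lemma}\label{lem:compose}
Let $q$ be a stable kernel and $\mathcal G$ a stable family of functions $\mathcal O\to[0,1]$. Consider all functions
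\[
\theta\mapsto\int g(x,\theta)\,q(dx\mid z,\theta),
\]
where $z$ is arbitrary, $g$ is measurable in $x$, and $g(x,\cdot)\in\mathcal G$ for every $x$. They form a stable family.
\end{lemma}

\begin{proof}
Take sequences $(z_k,g_k)$ and $\theta_n$ for which both iterated limits exist. Passing to subsequences does not change these limits.

Let $\mathcal K$ be the closure of $\{(g(\theta_n))_n:g\in\mathcal G\}$ in the compact metric space $[0,1]^{\mathbb N}$. Let $e_n\in C(\mathcal K)$ be the coordinate maps. The space $C(\mathcal K)$ embeds isometrically in $\ell^\infty(\mathcal G)$. By (F2) and (F3), we may restrict $n$ to a subsequence along which $e_n$ converges weakly, and hence pointwise, to some $e_\infty\in C(\mathcal K)$.

Let $Q_{k,n}$ be the law on $\mathcal K$ of $(g_k(X,\theta_j))_j$ when $X\sim q(\cdot\mid z_k,\theta_n)$. The array whose limits we must compare is $\int e_n\,dQ_{k,n}$. By a diagonal choice of $k$, there are probability measures $Q_{\infty,n}$ with $\int h\,dQ_{k,n}\to\int h\,dQ_{\infty,n}$ for all $n$ and all $h\in C(\mathcal K)$.

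Let $\mathcal H$ be the set of continuous functions $\mathcal K\to[0,1]$. Since $q$ is stable, the functions $n\mapsto\int h\,dQ_{k,n}$, with $h\in\mathcal H$ and $k<\infty$, form a stable family. By (F2) its weak closure is weakly compact, hence pointwise closed and stable. The family therefore remains stable when $k=\infty$ is included.

Fix $k\le\infty$. By (F2) with the roles exchanged, $\{Q_{k,n}\}_n$ is relatively weakly compact in $\ell^\infty(\mathcal H)$. On signed measures the norm of $\ell^\infty(\mathcal H)$ is equivalent to the variation norm, so they form a closed subspace and (F4) applies. For $\delta>0$, the events $\{\sup_{n\ge j}|e_n-e_\infty|>\delta\}$ decrease to $\emptyset$. Consequently
\[
\lim_n\int|e_n-e_\infty|\,dQ_{k,n}=0\qquad\text{for every }k\le\infty .
\]
Using this for finite $k$, then stability of $q$, and then the case $k=\infty$, we obtain
\begin{align*}
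\lim_k\lim_n\int e_n\,dQ_{k,n}&=\lim_k\lim_n\int e_\infty\,dQ_{k,n}\\
&=\lim_n\int e_\infty\,dQ_{\infty,n}\\
&=\lim_n\lim_k\int e_n\,dQ_{k,n}.
\end{align*}
The first and last equalities also show that the two middle limits exist, as the use of stability requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(i) Let $\mathcal G_{T+1}$ consist of the constants in $[0,1]$. Let $\mathcal G_t$ be the stable family that Lemma~\ref{lem:compose} builds from $q_t$ and $\mathcal G_{t+1}$. By backward induction, for any policy and any $x_0^{t-1}$, the expected value of $u^\pi/B$ from that history onward is a function of $\theta$ in $\mathcal G_t$. In particular $U(\pi,\cdot)/B\in\mathcal G_0$.

By (F2), $\{U(\cdot,\theta)\}_\theta$ is relatively weakly compact in $\ell^\infty(\mathcal P)$. So is $\{\RR(\cdot,\theta)\}_\theta$, since the benchmark only adds bounded constants. By (F3), its closed convex hull $\mathcal C$ is weakly compact.

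If $g$ is enforceable, the weakly closed sets $\{h\in\mathcal C:h(\pi)\ge g(\pi)-\varepsilon\}$, for $\pi\in\mathcal P$ and $\varepsilon>0$, have the finite intersection property. Some $h\in\mathcal C$ therefore satisfies $h\ge g$. This $h$ is a uniform limit of functions $\BR(\cdot,\mu)$ with $\mu$ finite. Lemma~\ref{lem:finite} now gives $\MM=\FF^*_\infty$.

(ii) Choose $v_{kn}=\int f_k\,dq(\cdot\mid z_k,\theta_n)$ with different iterated limits. Replacing $f_k$ by $1-f_k$ if needed, we have
\[
v^+\coloneqq\lim_n\lim_kv_{kn}>\lim_k\lim_nv_{kn}\eqqcolon v^- .
\]
Put $\varepsilon=(v^+-v^-)/5$. After discarding finitely many indices, $\lim_kv_{kn}\ge v^+-\varepsilon$ for all $n$, and $\lim_nv_{kn}\le v^-+\varepsilon$ for all $k$. Keep a subsequence of the $\theta_n$ on which $U^*(\theta_n)=\sup_kv_{kn}$ stays within $\varepsilon$ of some $b$. Against any prior, letting $k\to\infty$ gives $\FF(\mu)\le b-v^++2\varepsilon$. Against any randomized action, letting $n\to\infty$ gives $\MM\ge b-v^--2\varepsilon$. The gap is at least $\varepsilon$.
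\end{proof}

Both criteria can be combined with the usual compactness argument \cite{fan}. With $\mathcal O_1=\emptyset$, the next result uses nothing about the model except bounded regret, and it contains \cite[Theorem 1]{bongole}.

\begin{corollary}\label{cor:glue}
Let $\mathcal O=\mathcal O_0\cup\mathcal O_1$, where either part may be empty. Suppose that $\mathcal O_0$ is a compact metric space with its Borel sets, on which every $\RR(\pi,\cdot)$ is upper semicontinuous. Suppose that on $\mathcal O_1$ the dynamics are stable, or quantizable with $\kappa=0$. Then $\MM=\FF^*$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:finite} gives a net of finite priors $w_i\mu^0_i+(1-w_i)\mu^1_i$, with $\mu_i^l$ carried by $\mathcal O_l$, along which the Bayesian regret of each policy has lower limit at least $\MM$. If one part is empty, omit its term. Pass to a subnet on which $w_i\to w$, $\mu^0_i\to\mu^0$ in distribution, and $\BR(\cdot,\mu^1_i)\to g$ pointwise. Semicontinuity gives $w\BR(\pi,\mu^0)+(1-w)g(\pi)\ge\MM$ for all $\pi$. The function $g$ is enforceable on $\mathcal O_1$. By Lemma~\ref{lem:core} or Theorem~\ref{thm:stable}, some finite $\mu^1$ has $\BR(\cdot,\mu^1)\ge g-\varepsilon$. Then $\FF(w\mu^0+(1-w)\mu^1)\ge\MM-\varepsilon$.
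\end{proof}

\subsection{Minimax theorem with a rate}

We now bound the number of atoms that a nearly least favorable prior needs.

\begin{theorem}\label{thm:rate}
Let $K=K(\eta)<\infty$ and $D=\max\{1,T\log K\}$. For every return and all integers $n\ge1$ and $m\ge nD$,
\[
\MM\le\FF^*_m+B(3\rho_n+5T\eta).
\]
If $\eta=0$, then for all $\alpha\in(1,2]$ and $m\ge1$,
\begin{equation}\label{eq:rate}
\MM-\FF^*_m\le B\min\Big\{1,\ 3\Big(\frac{2De^{C_\alpha}}{m}\Big)^{1-1/\alpha}\Big\}.
\end{equation}
\end{theorem}

The main step is a soft-covering lemma in which the policy is chosen after the codebook is seen. Its first estimate is a moment comparison in the spirit of \cite{johnson}.

\begin{lemma}\label{lem:cover}
Let $K=K(0)<\infty$. Let $\hat\mu$ be the empirical measure of $m\ge n$ independent draws $\Theta_i$ from a finite prior $\mu$. Then
\[
\E\sup_\pi\TV(P^\pi_\mu,P^\pi_{\hat\mu})\le\rho_n\Big(1+\frac{nT\log K}{m}\Big).
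\]
\end{lemma}

\begin{proof}
Fix $j\in[K]^T$ and $x\in\Omega$. Put $\xi_i=p^j_{\Theta_i}(x)$ and
\[
S=\Big(\sum_{i=1}^n\xi_i^2\Big)^{1/2},\quad s=\E S,\quad Z=\sum_{i=1}^m(\E\xi_i-\xi_i).
\]
Assume first that $s>0$. Let $S'$ be $S$ with the first term removed. It is independent of $\xi_1$, and $\E S'\le s$. By symmetry and Jensen's inequality, with $0/0=0$,
\[
s=n\,\E\frac{\xi_1^2}{S}\ge n\,\E\frac{\xi_1^2}{\xi_1+S'}\ge n\,\E\frac{\xi_1^2}{\xi_1+s}.
\]
So $V=\xi_1/s$ satisfies $\E[V^2/(1+V)]\le1/n$. Since
\[
e^{-V}\le\frac1{1+V}=1-V+\frac{V^2}{1+V},
\]
we get $\E e^{-V}\le e^{-\E V+1/n}$, and hence $\E e^{Z/s}\le e^{m/n}$. Put $w=m/n+T\log K-1\ge0$. The inequality $y_+\le e^{y-1}$ gives
\begin{equation}\label{eq:tail}
\E(Z-ws)_+\le s\,e^{m/n-w-1}=sK^{-T}.
\end{equation}
This also holds if $s=0$, because then $Z=0$.

Now write $s^j(x)$ and $Z^j(x)$ for these quantities. By \eqref{eq:paste}, for every $\pi$,
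\begin{align*}
m\,\TV(P^\pi_\mu,P^\pi_{\hat\mu})&=\sum_j\int_{\Omega^\pi_j}(Z^j)_+\\
&\le w\sum_j\int_{\Omega^\pi_j}s^j+\sum_j\int(Z^j-ws^j)_+ .
\end{align*}
The first sum is deterministic. It equals $\E\int(\sum_{i\le n}(p^\pi_{\Theta_i})^2)^{1/2}$, which is at most $n\rho_n$. The second sum does not depend on $\pi$. By \eqref{eq:tail}, its mean is at most $K^{-T}\sum_j\int s^j\le n\rho_n$. The total is $(w+1)n\rho_n$, and dividing by $m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\eta=0$. For a finite prior $\mu$ and every realization of $\hat\mu$,
\[
\FF(\hat\mu)\ge\FF(\mu)+\int U^*d(\hat\mu-\mu)-B\sup_\pi\TV(P^\pi_\mu,P^\pi_{\hat\mu}).
\]
The middle term has mean zero, so Lemma~\ref{lem:cover} gives $\FF^*_m\ge\FF^*_\infty-2B\rho_n$. Theorem~\ref{thm:gap}(i) and $\kappa\le\rho_n$ give $\MM\le\FF^*_m+3B\rho_n$. For $\eta>0$, apply this to the quantized dynamics and use \eqref{eq:quant}.

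For \eqref{eq:rate}, the gap is at most $B$ because $\MM\le\sup U^*\le\FF^*_1+B$. This settles the case $m<D$. Otherwise take $n=\lfloor m/D\rfloor\ge m/(2D)$ and use Proposition~\ref{prop:cap}.
\end{proof}

The dependence of \eqref{eq:rate} on $m$, $T$, $K$ and the capacity is optimal.

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(1,2]$, $\gamma=1-1/\alpha$, $K\ge2$, $T\ge1$, $m\ge1$ and $C\ge\log4$. Put $D=\max\{1,T\log K\}$. There is a problem with $K$ actions, horizon $T$ and $C_\alpha\le C$ such that
\[
\MM-\FF^*_m\ge\frac{1-2^{-\gamma}}{16}\,B\min\Big\{1,\Big(\frac{De^{C}}{m}\Big)^{\gamma}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $d=\lfloor T\log_2K\rfloor\ge D/2$, $L=\lceil m/d\rceil$ and $\Gamma=e^C/2\ge2$. Let $\beta=1$ if $L\le\Gamma$, and $\beta=(\Gamma^\gamma-1)/L^\gamma$ otherwise.

Take $\mathcal O=\mathbb N$. Let $W=(\ell_\vartheta,i_\vartheta,\sigma_\vartheta)_{\vartheta\in\mathbb N}$ be a table of independent uniform elements of $[L]\times[d]\times\{\pm1\}$. In environment $\theta$, the observation $X_0$ consists of $W$ and the label $\ell_\theta$. The label is erased independently with probability $1-\beta$. The observations $X_1,\dots,X_{T-1}$ are constant. Through a fixed surjection, the $T$ actions encode a vector $y\in\{\pm1\}^d$. Finally, $X_T=\one\{y_{i_\theta}=\sigma_\theta\}$ and $u=BX_T$. This is an MDP if the state records $X_0$ and the past actions. An agent that knows $\theta$ reads $\sigma_\theta$ from the table, so $U^*=B$.

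Fix a policy, the table and the erasure indicator. The rest of the observation is then a function of $\theta$ with at most $2L$ values, or at most $2$ values after an erasure. A probability vector $r$ of length $M$ has $\sum_kr_k^{1/\alpha}\le M^\gamma$. Therefore
\[
e^{\gamma C_\alpha}\le2^\gamma(1-\beta+\beta L^\gamma)\le(2\Gamma)^\gamma=e^{\gamma C}.
\]

For a finite prior $\mu$, put
\[
\Phi(\mu)=\E\sum_{\ell,i}\Big|\sum_{\theta:\,(\ell_\theta,i_\theta)=(\ell,i)}\mu(\theta)\sigma_\theta\Big| .
\]
When the label $\ell$ is seen, the best $y_i$ is the sign of the inner sum, and the overall success probability is $(1+\Phi)/2$. After an erasure, the best success probability lies between $1/2$ and this value. Thus
\[
\tfrac B2\big(1-\Phi(\mu)\big)\le\FF(\mu)\le\tfrac B2\big(1-\beta\Phi(\mu)\big).
\]
For the uniform prior on $M$ points, Cauchy--Schwarz gives $\Phi\le\sqrt{Ld/M}$. Letting $M\to\infty$ yields $\MM\ge B/2$.

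The function $\Phi$ is convex and symmetric in the weights. Among priors with at most $m$ atoms, it is therefore smallest at the uniform prior on $m$ points. There it is at least the probability that a given atom shares its pair $(\ell,i)$ with no other atom. This probability is $(1-1/(Ld))^{m-1}\ge1/e$, since $Ld\ge m$. Hence $\MM-\FF^*_m\ge B\beta/(2e)$.

If $L\le\Gamma$, we are done. Otherwise $2<L\le2m/d\le4m/D$, and
\[
\beta\ge(1-2^{-\gamma})\Big(\frac\Gamma L\Big)^\gamma\ge(1-2^{-\gamma})\Big(\frac{De^C}{8m}\Big)^\gamma .
\]
The claim follows from $2e\cdot8^\gamma\le2e\sqrt8<16$.
\end{proof}

\section{Upper bounds on minimax regret}

By Theorems~\ref{thm:gap} and~\ref{thm:stable}, any bound on the MBR that is uniform over finite priors also bounds the minimax regret. The additional cost is $B\kappa$ for quantizable dynamics and zero for stable ones. This applies to the relative entropy and Wasserstein bounds of \cite{gouv22} used in \cite[Theorem 2]{bongole}. Theorem~\ref{thm:rate} also handles bounds that grow with the entropy $H(\mu)$ of the prior, although the entropy is unbounded over an infinite class.

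\begin{corollary}
Let $B\ge1$, $K(0)<\infty$, $C_2<\infty$ and $D=\max\{1,T\log K(0)\}$. Suppose that $\FF(\mu)\le h(H(\mu))$ for every finite prior, where $h$ is nondecreasing. Then
\[
\MM\le h\big(C_2+\log(19B^2D)\big)+1 .
\]
\end{corollary}

\begin{proof}
Take $\alpha=2$ and $m=\lceil18B^2De^{C_2}\rceil$ in \eqref{eq:rate}. A prior with at most $m$ atoms has entropy at most $\log m$.
\end{proof}

\subsection{Contextual Bandits}

Consider $K$ arms, observed rewards $R_t\in[0,1]$, and contexts that are unaffected by the actions. The mean reward depends on the current context, the arm and $\theta$. The benchmark plays the best arm in each context. For any class of environments,
\begin{equation}\label{eq:cb}
\MM\le\sqrt{KTC_1/2}.
\end{equation}
Since $C_1\le\log|\mathcal O|$, this extends the bound of \cite{bongole} for finite classes.

To prove \eqref{eq:cb}, we may assume $C_1<\infty$. Then $\MM=\FF^*_\infty$ by Proposition~\ref{prop:cap} and Theorem~\ref{thm:gap}. For a finite prior, we repeat the analysis of Thompson sampling from \cite{russo,neu,gouv23}. Condition on the past and the current context. Let $f_a$ be the mean reward of arm $a$ under $\Theta$, let $A^*$ be a best arm, and play $a$ with probability $w_a=\mathbb P(A^*=a)$. The expected regret of the round is
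\begin{align*}
\sum_a\E\big[\one\{A^*=a\}(f_a-\E f_a)\big]&\le\sum_a\sqrt{w_a\operatorname{Var}f_a}\\
&\le\sqrt{KI_t/2},
\end{align*}
by the Cauchy--Schwarz and Pinsker inequalities. Here $I_t$ is $I(\Theta;R_t\mid A_t)$ under the conditional law. By the chain rule, $\sum_t\E I_t$ is at most the information between $\Theta$ and $X_0^T$ given the seed, which is at most $C_1$. Cauchy--Schwarz over the rounds gives \eqref{eq:cb}.

\subsection{Nonparametric Control}

Let $S_{t+1}=\theta(S_t,A_t)+N_t$ in $\mathbb R^d$, with a known initial state, standard Gaussian noise and a bounded action set in $\mathbb R^k$. Let $\mathcal O$ be any measurably parameterized family of drifts that are bounded in norm by $R$ and $1$-Lipschitz in the action. Their dependence on the state need only be measurable.

These dynamics are quantizable. Comparing the states with pure noise gives $C_1\le TR^2/2$. Hence $\MM=\FF^*_\infty$ for every bounded measurable reward, with no topology on $\mathcal O$.

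\subsection{Linear Bandits and Kernelized MDPs}

Suppose that $q(\cdot\mid z,\theta)=\Lambda(\cdot\mid z,v)$, where $v_i=\langle\phi_i(z),\psi(\theta)\rangle$ for $i\in[d]$. Here $\phi_i$ and $\psi$ are bounded maps into a Hilbert space. Assume that $\Lambda$ is Lipschitz in $v$ in total variation, uniformly in $z$, on a closed cube containing all such $v$.

This kernel is stable. Given $z_k$, $f_k$ and $\theta_n$, pass to subsequences along which $\phi_i(z_k)$ and $\psi(\theta_n)$ converge weakly, to $\bar\phi_i$ and $\bar\psi$. By the Arzel\`a--Ascoli theorem, we may also assume that the functions $v\mapsto\int f_k\,d\Lambda(\cdot\mid z_k,v)$ converge uniformly to some $F$. Both iterated limits then equal $F((\langle\bar\phi_i,\bar\psi\rangle)_i)$.

Theorem~\ref{thm:stable} therefore gives $\MM=\FF^*_\infty$ for Bernoulli linear bandits in any dimension, finite or infinite. It gives the same for kernelized nonlinear regulators \cite{kakade} with bounded features, parameters and rewards. Neither the action set nor the parameter set needs to be closed or totally bounded.

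\section{Conclusion}

For quantizable dynamics, the worst-case gap between minimax and Bayesian regret equals $B\kappa$, and the R\'enyi capacity gives the optimal worst-case rate for priors with $m$ atoms. For arbitrary action spaces, stability of the one-step kernels gives duality at every horizon. That result is qualitative. Finding a rate for stable kernels, and an information-theoretic formula for the gap without quantizability, remain open.

\end{document}
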